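# The Minimax Sample Complexity of Learning the Pareto Front in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most guarantees in Multi-Objective Reinforcement Learning (MORL) require a scalarization that is linear, or concave and fixed in advance. We remove these requirements and determine the minimax sample complexity in finite MDPs, for every norm on the $M$ objectives, up to logarithmic factors and a constant rescaling of the accuracy $\varepsilon$. In the maximum norm, estimating the entire Pareto front and globally optimizing any one Lipschitz scalarization, concave or not, cost only a factor $\log M$ more than single-objective RL. In the Euclidean norm, the cost does not depend on $M$. Providing a good policy for all scalarizations simultaneously is polynomially harder: with many states and objectives, the optimal rate changes from $\varepsilon^{-2}$ to $\varepsilon^{-4}$. In a general norm, both complexities are determined by a single dimension function of the unit ball.

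## Introduction

In MORL, a policy $\pi$ earns a vector of $M$ returns $\mathbf J(\pi)$, which a user ranks through a scalarization $f$. Guidobene, Benedetti, and Arapovic (2025), improving on Bai, Agarwal, and Aggarwal (2022), analyze a variance-reduced policy gradient method for a fixed $f$. They obtain a stationary point with $\tilde O(M^3/\varepsilon^3)$ samples. Their global guarantee, $\tilde O(M^5/\varepsilon^2)$, needs a concave $f$ and a locally Lipschitz-invertible map from parameters to returns. They leave open how to dispense with a fixed scalarization and explore the Pareto front.

The best results without a fixed scalarization concern MDPs with $S$ states, $A$ actions and horizon $H$. Wu, Braverman, and Yang (2021) serve all linear preferences with $\tilde O(\min\{M,S\}SAH^3/\varepsilon^2)$ episodes. The factor $\min\{M,S\}$ also appears in the Euclidean approachability bounds of Miryoosefi and Jin (2022). Qiu et al. (2024) give upper bounds for Tchebycheff scalarizations. Chen and Zhang (2026) obtain a factor $\log M$ for a list of $M$ known rewards. Closest to our work, Wang (2026) obtains the near-optimal factor $\min\{S,\log M\}$ for all their convex combinations, given a generative model. Wang also notes that the lower bound of Wu et al. relies on a lemma that fails as stated.

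A near-optimal policy for each linear preference does not tell us how to reach a prescribed point of the front, which is what a non-linear scalarization requires. We determine the cost of doing so, from trajectories alone.

**Main results.** Let $H=1/(1-\gamma)$. Single-objective RL needs $\tilde\Theta(SAH^2/\varepsilon^2)$ trajectories. We find the factor by which multiple objectives increase this number.

- Three tasks have the same minimax complexity in every norm: estimating the front, serving all linear preferences, and globally optimizing one arbitrary Lipschitz scalarization (Theorems 1 and 3).
- Serving all scalarizations simultaneously has a different complexity, which we also determine in every norm (Theorems 2 and 4). The lower bound already holds for concave scalarizations.
- One exploration procedure, which uses neither the rewards nor $f$, attains all these bounds. The results extend to finite horizons (Corollary 1).

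For the usual norms, the factors are as follows.

| Norm | Front, all linear $f$, or one arbitrary $f$ | All $f$ simultaneously |
|---|---|---|
| $\ell_\infty$ | $\min\{S,\log 2M\}$ | $\min\{S,M,H^2/\varepsilon^2\}$, up to $\log 2M$ |
| $\ell_2$ | $1$ | $\min\{S,M,H^2/\varepsilon^2\}$ |
| $\ell_q$, fixed $1<q<2$ | $k^{2/q-1}$ | $k=\min\{S,M,(H/\varepsilon)^{q/(q-1)}\}$ |
| $\ell_1$ | $\min\{S,M\}$ | $\min\{S,M\}$ |

## Problem Formulation

**Problem Setting**

We consider an MDP with $S$ states, $A$ actions, transition kernel $\mathbb P$, vector reward $\mathbf r$, discount $\gamma\in[1/2,1)$ and initial state $s_0$. A random initial state can be handled by prepending a zero-reward state. Policies may be randomized and history-dependent, and

$$\mathbf J(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\mathbf r(s_t,a_t)\Big]\in\mathbb R^M .$$

The set $\mathcal J$ of achievable returns is a polytope, and its non-dominated part is the Pareto front. A *mixture* draws one policy at the start of a trajectory and follows it.

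The learner knows neither $\mathbb P$ nor $\mathbf r$. It adaptively samples trajectories from $s_0$, observes states and rewards, and may end a trajectory at any time. We count trajectories.

**Problem Goal**

Fix a norm $\|\cdot\|$ on $\mathbb R^M$, with dual unit ball $B^*$. A policy is $\varepsilon$-optimal for $f$ if $f(\mathbf J(\pi))\ge\max_{\mathcal J}f-\varepsilon$. We study four tasks.

- **Front:** output a set within Hausdorff distance $\varepsilon$ of $\mathcal J$.
- **Linear:** output an $\varepsilon$-optimal policy for every $f=\langle w,\cdot\rangle$ with $w\in B^*$.
- **One:** output an $\varepsilon$-optimal policy for one given $f$.
- **All:** output an $\varepsilon$-optimal policy for every $f$.

In Linear and All, all the policies must be correct on a single event.

**Assumptions**

**Assumption 1.** Rewards are deterministic and $\|\mathbf r(s,a)\|\le1$.

**Assumption 2.** Scalarizations are $1$-Lipschitz with respect to $\|\cdot\|$.

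Call vectors $u_1,\dots,u_k$ in the unit ball *$\delta$-independent* if $\|\sum_ia_iu_i\|\ge\delta\sum_i|a_i|$ for all $a\in\mathbb R^k$. For $\delta,\alpha\in(0,1]$, define

$$D(\delta)=\max\{k\le S:\text{ there are }k\ \delta\text{-independent vectors}\},\qquad \Gamma(\alpha)=\sup_{\alpha\le\delta\le1}\delta^2D(\delta).$$

Apart from the cap $S$, $D$ is the fat-shattering dimension of $B^*$ (Mendelson and Schechtman 2004). Clearly $1\le\Gamma(\alpha)\le D(\alpha)\le\min\{S,M\}$.

**Lemma 1.** For $\ell_q$ with $1\le q\le2$, we have $D(\alpha)=\min\{S,M,\lfloor\alpha^{-q/(q-1)}\rfloor\}$, where the last term is omitted if $q=1$, and $\Gamma(\alpha)=D(\alpha)^{2/q-1}$. For $\ell_\infty$, we have $\Gamma(\alpha)=\Theta(\min\{S,\ln 2M\})$ and

$$\tfrac12\min\{S,M,\alpha^{-2}\}\le D(\alpha)\le\min\{S,M,2\alpha^{-2}\ln2M\}.$$

Throughout, $p$ is the failure probability, and $c,C$ denote absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\ln(SAH/(\varepsilon p))$, and no dependence on $M$.

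## Multi-Objective Exploration and Replay

Set $\alpha=\varepsilon/(C_1H)$ and $L=C_0\ln(SAH/(\varepsilon p))$, for large constants $C_1\ge32$ and $C_0$. We write $x=(s,a)$.

### Exploration

Algorithm 1 maintains a table $W(x)$, with $W(s)=\max_aW(s,a)$. Let $H'=\lceil2H\rceil$. The visits to each pair are divided into stages of lengths $\tau_1=H'$ and $\tau_{i+1}=\lfloor(1+1/H')\tau_i\rfloor$.

**Algorithm 1: Exploration**

*Input:* budget $K$ and confidence parameter $\kappa\ge L$. Set $\Lambda=32H\kappa$ and $\gamma'=1-1/(2H)$.

1. Perform $\lceil L\rceil$ independent runs of $K$ trajectories, each starting from $W\equiv2$. At every step:
   - Choose the pair $x$ maximizing $W$ at the current state, observe $s'$, and record $Y=W(s')$.
   - If this completes a stage of $x$ of length $\tau$, after $n$ visits to $x$ in total, set
   $$W(x)\leftarrow\min\Big\{W(x),\ \frac\gamma\tau\sum_{\text{stage}}Y+\frac{12L}\tau+\frac{3\Lambda}n\Big\}.$$
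   - Continue the trajectory with probability $\gamma'$.
2. Keep the run with the smallest final $W(s_0)$. Let $n(x)$ be its visit counts, and let $\mathcal K=\{x:W(x)<2\}$.
3. For each trajectory of that run, sample 12 fresh trajectories, each time restoring the table and stage records to their state at its start.
4. For $x\in\mathcal K$, use the first $n(x)$ successors from step 3 to form an empirical kernel $\hat{\mathbb P}(\cdot|x)$. Keep the next $n(x)$ as a *reserve*.

The stage schedule is due to Zhang, Zhou, and Ji (2020), and bonuses of order $1/n$ to Ménard et al. (2021). Re-executing exploration policies to obtain fresh data appears in Chen and Zhang (2026).

### Estimators

In the *truncated MDP*, a trajectory ends with probability $1-\gamma$ after each step. It also ends, without reward, upon choosing a pair outside $\mathcal K$. Let $d^\pi(x)$ be the expected number of times $x$ is chosen, so that $\sum_xd^\pi(x)\le H$. The normalized truncated return is

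$$\mathbf J^\circ(\pi)=(1-\gamma)\sum_{x\in\mathcal K}d^\pi(x)\mathbf r(x).$$

Let $\hat{\mathbf J}(\pi)$ be the same quantity under $\hat{\mathbb P}$, and let $\hat{\mathcal J}$ be its range. Let $\hat V_w$ be the optimal value function of this empirical model for the reward $r_w(x)=(1-\gamma)\langle w,\mathbf r(x)\rangle1\{x\in\mathcal K\}$.

*Nets.* Define the seminorm $|w|=\max_{x\in\mathcal K}|\langle w,\mathbf r(x)\rangle|$. Let $\delta_j=2^{-j}$, and choose $I$ with $\delta_I\le\alpha<2\delta_I$. Let $\mathcal N_0=\{0\}$, and for $1\le j\le I$ let $\mathcal N_j\subset B^*$ be a smallest $\delta_j$-net of $B^*$ in this seminorm. Give each point of $\mathcal N_j$ a *parent* in $\mathcal N_{j-1}$ within distance $2\delta_j$. For $w\in B^*$, let $\pi_w$ be a deterministic greedy policy for $\hat V_{w'}$, where $w'\in\mathcal N_I$ and $|w-w'|\le\delta_I$.

Let $I_0\le I$ be the largest level such that $1+\ln|\mathcal N_j|\le S$ for all $j\le I_0$. Define the set of residual directions $\mathcal U=\{u\in2B^*:|u|\le\delta_{I_0}\}$.

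*Replay.* To replay a policy, simulate the truncated MDP, reading each successor from the next unused entry of the reserve. Return $Z=\mathbf r(x)$ if the last pair $x$ lies in $\mathcal K$, and $Z=0$ otherwise. With an unlimited reserve, $\mathbb EZ=\mathbf J^\circ(\pi)$. This is the queue-based simulation of Mandel et al. (2016).

### Reaching a Target

**Algorithm 2: Reaching a target**

*Input:* a target $v\in\hat{\mathcal J}$ and a number of rounds $T$.

Consider the tree formed by $\mathcal N_{I_0}$ and its ancestors. Each leaf predicts itself. Each internal node predicts the Hedge-weighted average of its children's predictions. For $t=1,\dots,T$:

1. Let $\lambda_t\in B^*$ be the root's prediction.
2. Among mixtures $q$ of $\{\pi_{(\lambda_t+u)/3}:u\in\mathcal U\}$, let $q_t$ minimize $\max_{u\in\mathcal U}\langle\lambda_t+u,v-\hat{\mathbf J}(q)\rangle$.
3. Replay $q_t$ to obtain $Z_t$, and update every node with the gain function $\langle\cdot,v-Z_t\rangle$.

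*Output:* the uniform mixture $\bar q$ of $q_1,\dots,q_T$.

The scheme combines approachability by no-regret learning (Abernethy, Bartlett, and Hazan 2011) with the chained forecaster of Cesa-Bianchi and Lugosi (1999). Three features give it the optimal rate.

1. The empirical model is trusted about $\pi_w$ only in the direction $w$ and in the small directions $\mathcal U$.
2. Errors in other directions are corrected by replay, which needs no further interaction.
3. The reserve supports $\tilde\Omega(K/(SA))$ replays, however adaptively the policies are chosen.

## Analysis and Sample Efficiency

### Bounding the Estimation Error

Let $\chi=C\,SAL/K$, for a sufficiently large $C$. We take $K$ polynomial in $SAH/(\varepsilon p)$. The first lemma gives coverage of the kind used by Li et al. (2023).

**Lemma 2.** With probability at least $1-p/4$, step 3 of Algorithm 1 supplies all the required samples, $n(x)\ge\Lambda$ on $\mathcal K$, and every policy satisfies

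$$\sum_{x\in\mathcal K}\frac{d^\pi(x)}{n(x)}\le\chi,\qquad \|\mathbf J(\pi)/H-\mathbf J^\circ(\pi)\|\le\Lambda\chi .$$

Put $\ell_j=L\min\{S,1+\ln|\mathcal N_j|\}$, $\eta=\alpha/(33I)$ and $T=\lfloor1/(4\chi)\rfloor$. We will choose $K$ so that

$$\delta_j^2\ell_j\chi\le\eta^2\quad(1\le j\le I),\qquad\kappa\chi\le\alpha^2.\tag{1}$$

The next two lemmas assume (1). Each holds outside an additional event of probability $p/4$.

**Lemma 3.** For all $w\in B^*$ and all policies $\pi$,

$$\langle w,\mathbf J^\circ(\pi)\rangle-3\alpha\le\hat V_w(s_0)\le\langle w,\mathbf J^\circ(\pi_w)\rangle+3\alpha,$$

and $|\langle w,\mathbf J^\circ(\pi_w)-\hat{\mathbf J}(\pi_w)\rangle|\le3\alpha$.

The proof follows Wang (2026) in chaining increments of optimal values and decoupling them by the absorbing construction of Agarwal, Kakade, and Yang (2020). We adapt that argument to non-uniform trajectory data and arbitrary norms.

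**Lemma 4.** For a target $v\in\hat{\mathcal J}$ chosen without looking at the reserve, Algorithm 2 does not exhaust the reserve, and $\|\mathbf J^\circ(\bar q)-v\|\le C\alpha$.

### Upper Bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\varepsilon\in(0,1]$ and $p\in(0,1/2]$. With probability at least $1-p$, the tasks Front, Linear and One can be solved from a single set of

$$\tilde O\Big(\frac{SAH^2}{\varepsilon^2}\,\Gamma(c\varepsilon/H)\Big)$$

trajectories of expected length $2H$. The scalarization in One may be chosen after inspecting the outputs for Front and Linear.

For example, suppose rewards lie in $[0,1]^M$ and $f$ has bounded partial derivatives, as in Guidobene et al. Then $f$ is $O(M)$-Lipschitz in $\ell_\infty$, and $\tilde O(SAH^2M^2\ln(2M)/\varepsilon^2)$ trajectories give global optimality without concavity or invertibility. Their bounds have no explicit factor $SA$. Theorem 3 shows that this factor is unavoidable without structural assumptions.

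**Theorem 2.** Under the same assumptions, All can be solved with probability at least $1-p$ from

$$\tilde O\Big(\frac{SAH^2}{\varepsilon^2}\,D(c\varepsilon/H)\Big)$$

trajectories of expected length $2H$.

### Lower Bounds

The lower bounds allow known rewards and arbitrarily long trajectories. They assume $S\ge C$, $A\ge2$, $H\ge\log_2S$ and $\varepsilon\le cH$.

**Theorem 3.** Fix any norm and any one of the tasks Front, Linear and One. A learner that uses at most $N$ trajectories and succeeds with probability $0.9$ on every instance must have

$$N\ge\frac{c\,SAH^2}{\varepsilon^2\ln(SA)}\,\Gamma(C\varepsilon/H).$$

For One, this holds even if $f$ is known before sampling.

**Theorem 4.** For every norm, such a learner for All must have

$$N\ge\frac{c\,SAH^2}{\varepsilon^2\ln(SA)}\,D(C\varepsilon/H),$$

even if it only has to serve the concave scalarizations $f=-\|\cdot-v\|$.

For $\ell_\infty$, replace $\mathbf r$ by $\frac12(\mathbf 1+\mathbf r,\mathbf 1-\mathbf r)\in[0,1]^{2M}$. Distances are halved, every achievable return becomes Pareto optimal, and the negative distance to a target becomes the Tchebycheff scalarization $\min_m(J_m-v_m)$. The separation between Theorems 1 and 4 therefore holds for non-negative rewards and monotone scalarizations.

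**Corollary 1.** For undiscounted MDPs with horizon $H\ge 2$ and time-dependent transitions and rewards, Theorems 1–4 hold with $SA$ replaced by $SAH$ and trajectories of length $H$. The lower bounds require $H\ge C\ln S$.

## Conclusion

The statistical cost of multiple objectives is set by the norm in which errors are measured. In the maximum and Euclidean norms, a user can inspect the whole Pareto front, choose a point, and receive a policy reaching it at almost the single-objective cost. A guarantee for every point at once costs polynomially more.

Our upper bounds concern finite MDPs, deterministic rewards and $\varepsilon\le1$, and they output mixtures. The algorithms enumerate nets and need not be efficient. For $\ell_\infty$, Appendix E gives a polynomial-time version of Theorem 1, apart from maximizing $f$ over a known polytope. The hard scalarization in Theorem 3 is convex, so that theorem does not determine the cost of one concave scalarization. Extending the characterization to function approximation remains open.

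# Appendix

Unless a net is mentioned, union bounds range over polynomially many events in $SAH/(\varepsilon p)$, each of probability $O(e^{-L})$. They are absorbed by the choice of $C_0$.

## A Auxiliary Lemmas

*Proof of Lemma 1.* Independence gives $k\le M$ and $\delta k\le\mathbb E\|\sum_i\sigma_iu_i\|$ for uniform random signs $\sigma_i$. For $q\le2$,

$$\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|_q^q\le\sum_m\Big(\sum_iu_{im}^2\Big)^{q/2}\le k.$$

Thus $\delta\le k^{1/q-1}$, and the standard basis attains equality. Both formulas follow.

For $\ell_\infty$, the expectation is at most $\sqrt{2k\ln2M}$, so $\delta^2k\le2\ln2M$. Using one coordinate for each sign pattern gives $\lfloor\log_2M\rfloor$ vectors that are $1$-independent. Finally, for $k$ a power of two, the columns of a $k\times k$ Hadamard matrix $Q$ satisfy $\|Qa\|_\infty\ge\|a\|_2\ge\|a\|_1/\sqrt k$. □

**Lemma A.1.** For $1\le j\le I$, we have $\ell_j\le CL^3D(\delta_j/8)$.

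*Proof.* A class shatters $x_1,\dots,x_k$ with margin $t$ if there are thresholds $c_i$ such that every sign pattern $\sigma$ has a function $h$ in the class with $\sigma_i(h(x_i)-c_i)\ge t$ for all $i$. We use the following theorem of Alon et al. (1997). If a class of $[-1,1]$-valued functions on $n$ points shatters at most $d\ge1$ points with margin $\delta/8$, then it contains a sup-norm $\delta$-net of log-size $O(d\ln^2(2n/\delta))$.

Apply it to $\{x\mapsto\langle w,\mathbf r(x)\rangle:w\in B^*\}$ on $\mathcal K$. Suppose $x_1,\dots,x_k$ are shattered with margin $t$ by functionals $w_\sigma$. Testing $\sum_ia_i\mathbf r(x_i)$ against $(w_\sigma-w_{-\sigma})/2$, with $\sigma=\operatorname{sign}a$, shows that the $\mathbf r(x_i)$ are $t$-independent. Taking the minimum with $S$ gives the claim. □

**Lemma A.2.** Consider adaptively chosen trajectories that end with probability at least $1/(2H)$ after each step. Let $X$ be the total number of visits to a pair, and let $\mu$ be the sum of the per-trajectory conditional means. For $z>0$, each of the inequalities $X\le2\mu+8Hz$ and $X\ge\mu/2-8Hz$ holds with probability at least $1-e^{-z}$.

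*Proof.* Let $N$ count the visits in one trajectory and let $\lambda=1/(8H)$. We have

$$e^{\pm\lambda N}-1=(e^{\pm\lambda}-1)\sum_{\text{visits}}e^{\pm\lambda N'},$$

where $N'$ counts later visits. Given the past, $N'$ is dominated by a variable $G$ with $\Pr[G\ge j]=\gamma'^j$. Moreover $\mathbb Ee^{\lambda G}\le1.4$ and $\mathbb Ee^{-\lambda G}\ge e^{-1/4}$. Hence $\mathbb Ee^{\lambda N}\le e^{2\lambda\mathbb EN}$ and $\mathbb Ee^{-\lambda N}\le e^{-\lambda\mathbb EN/2}$. Apply Markov's inequality to the resulting supermartingales. □

For a function $g$ on states and $x\in\mathcal K$, write $P_xg=\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|x)}g(s')$. Define $\hat P_x$ likewise, and set $P_x=\hat P_x=0$ outside $\mathcal K$. If $s_x$ denotes the state of $x$, telescoping along a truncated trajectory gives, for every policy,

$$g(s_0)=\sum_xd^\pi(x)\big(g(s_x)-P_xg\big).\tag{2}$$

## B Proof of Lemma 2

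### B.1 The final table is small at the initial state

Consider one run, with $n_{\rm tot}$ steps in total, so that $\mathbb En_{\rm tot}=2HK$. Let $W_t$ be the table before step $t$, and $W$ the final table.

The stage lengths satisfy $\gamma\tau_{i+1}\le\gamma'\tau_i$ and $(1+\frac1{2H'})\tau_i\le\tau_{i+1}\le2\tau_i$. Each pair therefore completes $O(H\ln2n_{\rm tot})$ stages. Also $\sum_i\tau_i/(\tau_1+\dots+\tau_i)\le1+\ln n_{\rm tot}$.

In its first stage, a pair has table entry $2$. In stage $i+1$, its entry is at most the value proposed at the end of stage $i$. Since actions are greedy and $\Lambda\ge HL$, summing over visits gives

$$\sum_tW_t(s_t)\le\gamma'\sum_tY_t+C\,SA\Lambda\ln2n_{\rm tot}.$$

Conversely, each $s_t$ either starts a trajectory or continues the previous step. Continuation is decided by an independent coin of bias $\gamma'$. The entries only decrease, and their total decrease is at most $2SA$. Thus

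$$\mathbb E\sum_tW_t(s_t)\ge K\,\mathbb EW(s_0)+\gamma'\,\mathbb E\sum_tW_{t+1}(s_t')\ge K\,\mathbb EW(s_0)+\gamma'\,\mathbb E\sum_tY_t-2SA .$$

By Jensen's inequality, $\mathbb EW(s_0)\le C\,SA\Lambda L/K$. The constant in $\chi$ is chosen to make this at most $\Lambda\chi/3$. By Markov's inequality, the retained run satisfies $W(s_0)\le\Lambda\chi$ except with probability $e^{-L}$.

Markov's inequality also makes $n_{\rm tot}$ polynomial in all runs, except with probability $p/10$. We work on this event.

### B.2 The final table certifies coverage

Let $\varphi(y)=y+y^2$ on $[0,1]$, and put $U_t=\varphi^{-1}(W_t)$ and $U=\varphi^{-1}(W)$. We claim that

$$U(x)\ge P_xU+\Lambda/n(x)\qquad(x\in\mathcal K).\tag{3}$$

Fix a run, a pair, a stage of length $\tau$, and $y\in\{0,1/\tau,\dots,1\}$. At a visit in this stage, put $X=U_t(s_t')-y$. Then $Y_t-\varphi(y)=(1+2y)X+X^2$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$,

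$$\exp\big(-(Y_t-\varphi(y))/9\big)\le1-(1+2y)X/9 .$$

The product of the left-hand sides, over those visits at which $X$ has non-negative conditional mean, is a supermartingale. With probability $1-e^{-L}$ it never exceeds $e^L$. Take a union bound over all the choices above.

Now let $x\in\mathcal K$, and consider the stage that set its final entry. Let $y$ be $\mathbb E_{s'\sim\mathbb P(\cdot|x)}U(s')$ rounded down to the grid. Since $U_t\ge U$, every visit of this stage enters the product. The stage average of $Y_t$ is therefore at least $\varphi(y)-9L/\tau$. Using $\gamma\varphi(y)\ge\varphi(\gamma y)$, we obtain

$$\varphi(U(x))\ge\varphi(\gamma y)+3L/\tau+3\Lambda/n(x).$$

The function $\varphi$ is increasing and $3$-Lipschitz, and $L/\tau$ covers the rounding error. This proves (3), and in particular $n(x)\ge\Lambda$.

### B.3 End of Proof

We have $U(s_x)\ge U(x)$, and $U(x)=1$ outside $\mathcal K$. By (2) and (3),

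$$\Lambda\sum_{x\in\mathcal K}\frac{d^\pi(x)}{n(x)}+\sum_{x\notin\mathcal K}d^\pi(x)\le U(s_0)\le W(s_0)\le\Lambda\chi .$$

The second sum is the probability of truncation, which bounds $\|\mathbf J(\pi)/H-\mathbf J^\circ(\pi)\|$.

Finally, let $\mu(x)$ be the sum of the conditional mean visit counts in the retained run. For $x\in\mathcal K$ we have $8HL\le n(x)/4$, so Lemma A.2, applied to every run, gives $\mu(x)\ge3n(x)/8$. Step 3 has mean count $12\mu(x)$. By Lemma A.2 it supplies at least $6\mu(x)-8HL\ge2n(x)$ samples. □

## C Proof of Lemma 3

From here through Appendix E, condition on an outcome of steps 1–2 that satisfies the bounds above. Generate the successors in step 3 by reading independent infinite i.i.d. lists, one for each pair. We define $\hat{\mathbb P}$ from the first $n(x)$ entries and treat the rest as an unlimited reserve. This agrees with the algorithms whenever step 3 supplies enough samples and the actual reserve is not exhausted.

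### C.1 Two Supporting Lemmas

Let $\mathbb V_xg=P_x(g^2)-(P_xg)^2$. This is the variance of a variable equal to $g(s')$ with probability $\gamma$ and to zero otherwise. In particular, $\mathbb V_xg\ge\gamma^2\operatorname{Var}g(s')$ for $x\in\mathcal K$. Call $g$ *$(\ell,b)$-regular* if $\|g\|_\infty\le b$ and

$$|(\hat P_x-P_x)g|\le\sqrt{\frac{2\ell\,\mathbb V_xg}{n(x)}}+\frac{2\ell b}{n(x)}\qquad(x\in\mathcal K).$$

**Lemma C.1.** With probability at least $1-p/4$:

(i) every $g$ with $\|g\|_\infty\le b$ is $(LS,b)$-regular;

(ii) for every $1\le j\le I$ and every $w\in\mathcal N_j$ with parent $w'$, the function $\hat V_w-\hat V_{w'}$ is $(\ell_j,2\delta_j)$-regular.

*Proof.* (i) Bernstein's inequality gives

$$|\hat{\mathbb P}(s'|x)-\mathbb P(s'|x)|\le\sqrt{2L\,\mathbb P(s'|x)/n(x)}+2L/(3n(x)).$$

Multiply by $|g(s')-\mathbb Eg|\le2b$, sum over the at most $S$ successors, and apply Cauchy–Schwarz.

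(ii) We have $\|\hat V_w-\hat V_{w'}\|_\infty\le|w-w'|\le2\delta_j$. If $\ell_j=LS$, use (i). Otherwise $\ell_j\ge L+\ln|\mathcal N_j|$.

Fix $x$. For $t\in[-1,1]$, let $V_w^t$ solve the empirical Bellman optimality equation with $\hat P_xV$ replaced by the constant $t$. This function is independent of the samples at $x$, and is $H$-Lipschitz in $t$ by contraction. It equals $\hat V_w$ when $t=\hat P_x\hat V_w$.

Hence $\hat V_w-\hat V_{w'}$ is within $\zeta=\delta_j/(10n(x))$ of some $g=V_w^t-V_{w'}^{t'}$, with $t,t'$ on a grid of polynomial size. Bernstein's inequality and a union bound over the grid and $\mathcal N_j$ give

$$|(\hat P_x-P_x)g|\le\sqrt{2\ell_j\mathbb V_xg/n(x)}+4\ell_j\|g\|_\infty/(3n(x)).$$

Since $\sqrt{\mathbb V_x}$ is $1$-Lipschitz in the sup norm, replacing $g$ by $\hat V_w-\hat V_{w'}$ costs at most $5\ell_j\zeta$. This fits within the definition of regularity. □

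For a policy $\pi$, define

$$\operatorname{err}(g)=\sum_xd^\pi(x)|(\hat P_x-P_x)g|,\qquad\operatorname{res}(g)=\sum_xd^\pi(x)|g(s_x)-\hat P_xg| .$$

**Lemma C.2.** If $g$ is $(\ell,b)$-regular, then for every policy,

$$\operatorname{err}(g)\le4\sqrt{\ell\chi b\operatorname{res}(g)}+8\ell\chi b .$$

*Proof.* Applying (2) to $g^2$ gives

$$\sum_xd^\pi(x)\mathbb V_xg\le\sum_xd^\pi(x)\big(g(s_x)^2-(P_xg)^2\big)\le2b\big(\operatorname{res}(g)+\operatorname{err}(g)\big).$$

By Cauchy–Schwarz and Lemma 2,

$$\operatorname{err}\le2\sqrt{\ell\chi b(\operatorname{res}+\operatorname{err})}+2\ell\chi b\le2\sqrt{\ell\chi b\operatorname{res}}+\tfrac12\operatorname{err}+4\ell\chi b .\qquad\square$$

In particular, let $\pi$ be deterministic and stationary, and let $g$ be its empirical value function for the reward $r_u$. Both $\|g\|_\infty$ and $\operatorname{res}(g)$ are at most $|u|$. By (2) and Lemma C.1(i), for all such $\pi$ and all $u$,

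$$|\langle u,\hat{\mathbf J}(\pi)-\mathbf J^\circ(\pi)\rangle|\le\operatorname{err}(g)\le|u|\big(4\sqrt{LS\chi}+8LS\chi\big).\tag{4}$$

### C.2 End of Proof

Fix a policy $\pi$ and a point $w_I\in\mathcal N_I$, with ancestors $w_{I-1},\dots,w_0=0$. Then $|w_I-w_j|\le2\delta_j$. Define

$$g_j=\hat V_{w_j}-\hat V_{w_{j-1}},\qquad E=\sum_{j=1}^I\operatorname{err}(g_j),\qquad\Delta_j=\hat V_{w_j}(s_0)-\langle w_j,\mathbf J^\circ(\pi)\rangle,$$

$$G_j=\sum_xd^\pi(x)\big(\hat V_{w_j}(s_x)-r_{w_j}(x)-\hat P_x\hat V_{w_j}\big).$$

Every summand of $G_j$ is non-negative by Bellman optimality. Subtracting the summands at consecutive levels gives $\operatorname{res}(g_j)\le2\delta_j+G_j+G_{j-1}$. Since $\hat V_0=0$, identity (2) gives $|\Delta_j-G_j|\le E$. Also $|\Delta_j-\Delta_I|\le4\delta_j$.

*Claim: if $\Delta_I\le E$, then $E\le\alpha$.* Under this hypothesis, $G_j\le2E+4\delta_j$, so $\operatorname{res}(g_j)\le14\delta_j+4E$. Lemma C.2, condition (1) and $\delta_j>\alpha/2$ give

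$$\operatorname{err}(g_j)\le4\eta\sqrt{28+16E/\alpha}+32\eta^2/\alpha\le\eta(25+8E/\alpha),$$

where we used $\sqrt{28+16z}\le6+2z$. Summing over $j$ yields $33E\le25\alpha+8E$, which proves the claim.

For an arbitrary $\pi$, either $\Delta_I\ge0$, or the claim applies and $\Delta_I\ge-E\ge-\alpha$. If $\pi$ is greedy for $\hat V_{w_I}$, then $G_I=0$. The claim then applies, and $|\Delta_I|\le E\le\alpha$. In this case we also have $\hat V_{w_I}(s_0)=\langle w_I,\hat{\mathbf J}(\pi)\rangle$.

Replacing $w_I$ by any $w$ with $|w-w_I|\le\alpha$ changes each value by at most $\alpha$. All three inequalities follow. □

## D Proof of Lemma 4

Write $\|y\|_{\mathcal U}=\max_{u\in\mathcal U}\langle u,y\rangle$. Every element of $B^*$ is a leaf plus an element of $\mathcal U$, so

$$\|y\|\le\max_{w\in\mathcal N_{I_0}}\langle w,y\rangle+\|y\|_{\mathcal U}.\tag{5}$$

**Residual directions.** Every deterministic stationary $\pi$ satisfies

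$$\|\hat{\mathbf J}(\pi)-\mathbf J^\circ(\pi)\|_{\mathcal U}\le2\alpha.\tag{6}$$

If $I_0=I$, this holds because $|u|\le\alpha$ on $\mathcal U$. Otherwise $\ell_{I_0+1}=LS$, and (1) and (4) give the bound $8\eta+32\eta^2/\alpha\le\alpha$.

**One round.** Since $v\in\hat{\mathcal J}$, we have $\langle w,v-\hat{\mathbf J}(\pi_w)\rangle\le2\alpha$ for all $w\in B^*$. So for each $u\in\mathcal U$, the candidate $\pi=\pi_{(\lambda_t+u)/3}$ satisfies $\langle\lambda_t+u,v-\hat{\mathbf J}(\pi)\rangle\le6\alpha$. There are finitely many candidates, and $\mathcal U$ is compact and convex. The minimax theorem gives

$$\langle\lambda_t,v-\hat{\mathbf J}(q_t)\rangle+\|v-\hat{\mathbf J}(q_t)\|_{\mathcal U}\le6\alpha .$$

For each candidate, write $\lambda_t=(\lambda_t+u)-u$. Lemma 3 and (6) give $|\langle\lambda_t,\hat{\mathbf J}(\pi)-\mathbf J^\circ(\pi)\rangle|\le11\alpha$. Using (6) once more,

$$\langle\lambda_t,v-\mathbf J^\circ(q_t)\rangle+\|v-\mathbf J^\circ(q_t)\|_{\mathcal U}\le19\alpha.\tag{7}$$

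**Regret.** We have $|\langle u,v-Z_t\rangle|\le2|u|$ for all $u$. Predictions below a node of level $j-1$ lie within $4\delta_j$ of that node. Its children's gains therefore lie in an interval of length $16\delta_j$ in each round. With the standard learning rate, Hedge at this node has regret at most $16\delta_j\sqrt{T\ln|\mathcal N_j|}$.

For $j\le I_0$ we have $L+\ln|\mathcal N_j|\le\ell_j$, and $T\ge1/(8\chi)$. Summing regrets along the path to any leaf $w$ and using (1),

$$\frac1T\sum_t\langle w-\lambda_t,v-Z_t\rangle\le16\sum_{j=1}^{I_0}\delta_j\sqrt{\ell_j/T}\le CI\eta\le C\alpha .$$

**Noise.** Given $\hat{\mathbb P}$ and $v$, the vectors $\xi_t=Z_t-\mathbf J^\circ(q_t)$ are martingale differences. By Azuma's inequality and a union bound, every node $w$ of level $j\le I_0$, with parent $w'$, satisfies

$$\Big|\sum_t\langle w-w',\xi_t\rangle\Big|\le C\delta_j\sqrt{T\ell_j}.$$

Likewise $|\sum_t\langle\lambda_t,\xi_t\rangle|\le C\sqrt{TL}\le C\alpha T$. Summing along paths as before, every leaf $w$ satisfies

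$$\langle w,v-\mathbf J^\circ(\bar q)\rangle\le\frac1T\sum_t\langle\lambda_t,v-\mathbf J^\circ(q_t)\rangle+C\alpha .$$

Together with (5), (7) and convexity of $\|\cdot\|_{\mathcal U}$, this gives $\|v-\mathbf J^\circ(\bar q)\|\le C\alpha$.

**The reserve suffices.** Lemma 2 gives $d^\pi(x)\le\chi n(x)$ for every policy and every $x\in\mathcal K$. The conditional mean visit counts of $T$ replays thus sum to at most $n(x)/4$. By Lemma A.2, except with probability $e^{-\kappa}$, they use at most $n(x)/2+8H\kappa\le n(x)$ entries at $x$. □

## E Upper Bounds

### E.1 Proof of Theorem 1

Take $\kappa=L$ and $K=\lceil C\,SAL^6\,\Gamma(\alpha/16)/\alpha^2\rceil$. Lemma A.1 gives $\delta_j^2\ell_j\le CL^3\Gamma(\alpha/16)$. Since $I\le L$, condition (1) holds. Because $\alpha\le1/(32H)$, the truncation error is $\Lambda\chi\le32H\alpha^2\le\alpha$. Algorithm 1 uses $O(LK)$ trajectories.

The Hausdorff distance between compact convex sets is the largest difference between their support functions on $B^*$. By Lemmas 2 and 3, $H\hat{\mathcal J}$ is within $4\alpha H$ of $\mathcal J$, and each $\pi_w$ is $8\alpha H$-optimal.

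Given $f$, let $v$ maximize $f(Hv)$ over $\hat{\mathcal J}$, and run Algorithm 2. The outputs for Front and Linear do not use the reserve, so Lemma 4 applies and

$$f(\mathbf J(\bar q))\ge f(Hv)-C\alpha H\ge\max_{\mathcal J}f-(C+4)\alpha H .$$

These error constants do not depend on $C_1$, so a large $C_1$ finishes the proof. □

*Computation in $\ell_\infty$.* Use $\ln2M$ in place of $\Gamma$ in the budget. Let $\mathcal N_j$ consist of all averages of $\lceil CL/\delta_j^2\rceil$ signed basis vectors. Writing $w$ as a mean of signed basis vectors and sampling, Hoeffding's inequality finds a point of $\mathcal N_j$ within $\delta_j$ of $w$ in expected polynomial time. This is Maurey's argument, also used by Wang (2026). Condition (1) and Lemma 3 continue to hold.

In Algorithm 2, run one Hedge over the $2M$ signed basis vectors and take $q_t=\pi_{\lambda_t}$. Lemma 3 gives $\langle\lambda_t,v-\mathbf J^\circ(q_t)\rangle\le3\alpha$. The average regret and noise are $O(\sqrt{(L+\ln2M)/T})=O(\alpha)$, so Lemma 4 holds too. Each round solves one scalar MDP.

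### E.2 Proof of Theorem 2

Take $\kappa=CL^3D(\alpha/16)\ge2\ell_I$ and $K=\lceil C\,SAL^6D(\alpha/16)/\alpha^2\rceil$. Again (1) holds and $\Lambda\chi\le\alpha$. We construct estimates $\tilde{\mathbf J}_w$ with $\|\tilde{\mathbf J}_w-\mathbf J^\circ(\pi_w)\|\le6\alpha$ for all $w\in\mathcal N_I$.

If $\ell_I=LS$, then $LS\chi\le\alpha^2$. By (4), we may take $\tilde{\mathbf J}_w=\hat{\mathbf J}(\pi_w)$.

Otherwise $\kappa\ge L+2\ln|\mathcal N_I|$. For each $w\in\mathcal N_I$, rewind the reserve and let $\tilde{\mathbf J}_w$ be the average of $T$ replays of $\pi_w$. The reserve is exhausted with probability at most $SAe^{-\kappa}$. For each $w'\in\mathcal N_I$, Hoeffding's inequality gives

$$|\langle w',\tilde{\mathbf J}_w-\mathbf J^\circ(\pi_w)\rangle|\le\sqrt{2\kappa/T}\le4\alpha,$$

except with probability $2e^{-\kappa}$. Take a union bound over $w$ and $w'$. Passing from the net to $B^*$ adds $2\alpha$.

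By Lemmas 2 and 3 and comparison of support functions, $\operatorname{conv}\{\mathbf J^\circ(\pi_w):w\in\mathcal N_I\}$ is within $C\alpha$ of $\mathcal J/H$. On this single event, for every $f$, the mixture $q$ maximizing $f(H\sum_wq_w\tilde{\mathbf J}_w)$ is $C\alpha H$-optimal. □

## F Lower Bounds

In this section, $\alpha=4\varepsilon/H$.

### F.1 A Hidden Arm

As in Domingues et al. (2021), start with a deterministic zero-reward binary tree rooted at $s_0$. Its depth $h$ satisfies $S/8<2^h\le S/4$, so it uses fewer than $S/2$ states. An *arm* is a leaf together with an action. There are $m\ge SA/8$ arms, we may assume $m\ge100$, and each trajectory pulls at most one.

Rewards will be paid in absorbing states, from time $h+1$ in Section F.2 and from time $h+2$ in Section F.3. Since $h+2\le H$, their total discounted weight $R$ lies in $[H/4,H]$. Thus $\varepsilon\le\alpha R$.

Arm $a$ has a parameter $\theta_a\in\{\pm1\}^k\cup\{0\}$. It produces the outcome $(i,\sigma)\in[k]\times\{\pm1\}$ with probability $(1+\beta\sigma\theta_{a,i})/(2k)$, where $\beta\le1/2$. Write $\xi\cdot\theta=\frac1k\sum_i\xi_i\theta_i$. We use two families of priors $\mathsf P_0,\mathsf P_1,\dots,\mathsf P_m$, each with an auxiliary list $\mathcal G$.

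- **Prior I.** Here $k=1$ and $\mathcal G=\{1\}$. Under $\mathsf P_0$, all parameters are zero. Under $\mathsf P_a$, we instead set $\theta_a=1$.
- **Prior II.** Here $k\ge C_2\ln m$ for a large constant $C_2$, and $\mathcal G$ lists $\lceil e^{k/1000}\rceil$ independent uniform points of $\{\pm1\}^k$. Under $\mathsf P_0$, the parameters are i.i.d. uniform on $\{\pm1\}^k$ and independent of $\mathcal G$. Under $\mathsf P_a$, we instead draw $\theta_a$ uniformly from $\mathcal G$.

**Lemma F.1.** Under either family, consider a learner that uses at most $N$ trajectories and may know $\mathcal G$. Suppose events $E_a$, determined by $\mathcal G$ and its output, satisfy $\frac1m\sum_a\mathsf P_a(E_a)\ge0.8$ and $\frac1m\sum_a\mathsf P_0(E_a)\le0.2$. Then $N\ge cmk/\beta^2$.

*Proof.* The likelihood ratio of $n$ outcomes under $\theta\in\{\pm1\}^k$, relative to $\theta=0$, has second moment $(1+\beta^2)^n$. We compare the laws of the first $n$ outcomes of arm $a$ under $\mathsf P_0$ and $\mathsf P_a$, given $\mathcal G$.

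For Prior I, take $n=\lfloor1/(100\beta^2)\rfloor$. The total variation distance is at most $\frac12\sqrt{e^{0.01}-1}\le0.1$.

For Prior II, take $n=\lfloor k/(2000\beta^2)\rfloor$. We use soft covering (Wyner 1975). The likelihood ratio under $\mathsf P_a$ is an average of $|\mathcal G|$ i.i.d. terms, whose mean is the ratio under $\mathsf P_0$. By Cauchy–Schwarz, the expected total variation distance is at most $\sqrt{(1+\beta^2)^n/|\mathcal G|}\le e^{-k/4000}\le0.1$.

Couple these $n$ outcomes optimally, and use identical randomness for the other arms and the learner. The outputs agree unless the coupling fails or arm $a$ is pulled more than $n$ times under $\mathsf P_0$. At most $N/(n+1)$ arms are pulled that often. Averaging over $a$ gives $0.6\le0.1+N/(m(n+1))$. □

### F.2 Proof of Theorem 3

Take $\delta\ge200\alpha$ and $\delta$-independent vectors $u_1,\dots,u_k$, with $k\le S/4$. Set $\beta=100\alpha/\delta$. Outcome $(i,\sigma)$ is an absorbing state with reward $\sigma u_i$.

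By Hahn–Banach, each $\xi\in\{\pm1\}^k$ has a functional $w_\xi\in B^*$ with $\langle w_\xi,u_i\rangle=\delta\xi_i$. A policy that pulls arm $b$ with probability $\omega_b$ satisfies

$$\langle w_\xi,\mathbf J(\pi)\rangle=100\alpha R\sum_b\omega_b\,(\xi\cdot\theta_b).$$

An error of $\varepsilon$ thus corresponds to at most $0.01$ in the sum. The weights $\omega_b$ depend only on the policy.

With probability at least $0.99$, we have $|\xi\cdot\theta_b|\le0.1$ for all $\xi\in\mathcal G$ and all arms $b$, except $b=a$ under $\mathsf P_a$. This is immediate for Prior I. For Prior II, Hoeffding's inequality bounds the failure probability by $2m|\mathcal G|e^{-k/200}$. This event and the learner's success hold together with probability at least $0.89$. We now give events satisfying Lemma F.1.

**Front.** Let $E_a$ say that $\langle w_\xi,v\rangle\ge50\alpha R$ for some $\xi\in\mathcal G$ and some $v$ in the output set. Then $\mathsf P_a(E_a)\ge0.89$ and $\mathsf P_0(E_a)\le0.11$.

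**One.** Give the learner the $1$-Lipschitz function $f(v)=\max_{\xi\in\mathcal G}\langle w_\xi,v\rangle$, and let $E_a=\{\omega_a>1/2\}$. Under $\mathsf P_a$, the optimum is $100\alpha R$, while $\omega_a\le1/2$ yields at most $60\alpha R$. Hence $\mathsf P_a(E_a)\ge0.89$. The events are disjoint, so their average probability under $\mathsf P_0$ is at most $1/m$.

**Linear.** For Prior I, the preceding $f$ is linear, so that argument applies. For Prior II, the learner is not given $\mathcal G$. Let $\mathcal C_a$ be the set of $\xi$ for which its policy for $w_\xi$ has $\omega_a>1/2$. These sets are disjoint. Let $\mathcal B_a$ be the set of centers of Hamming balls of radius $k/10$ contained in $\mathcal C_a$, and let $E_a=\{\mathcal B_a\cap\mathcal G\ne\emptyset\}$.

Under $\mathsf P_a$, each $\xi$ within distance $k/10$ of $\theta_a$ has $\xi\cdot\theta_a\ge0.8$ and $\xi\cdot\theta_b\le0.3$ for $b\ne a$. Success therefore implies $\theta_a\in\mathcal B_a$, and $\mathsf P_a(E_a)\ge0.89$.

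All but at most one of the sets $\mathcal C_a$ have density at most $1/2$. By the bounded differences inequality, two subsets of the cube at distance $t$ have densities whose product is at most $e^{-t^2/k}$. For these arms, $\mathcal B_a$ therefore has density at most $2e^{-k/100}$. Under $\mathsf P_0$, the list $\mathcal G$ is independent of the output, so

$$\frac1m\sum_a\mathsf P_0(E_a)\le\frac1m+2|\mathcal G|e^{-k/100}\le0.2 .$$

**End of proof.** Prior I with $\delta=1$ gives $N\ge cm/\alpha^2$. For any $\delta\ge200\alpha$, let $k=\lfloor D(\delta)/4\rfloor$. If $k\ge C_2\ln m$, Prior II gives $N\ge cm\delta^2D(\delta)/\alpha^2$. Otherwise $\delta^2D(\delta)=O(\ln m)$. Together these yield $N\ge cm\Gamma(200\alpha)/(\alpha^2\ln m)$. □

### F.3 Proof of Theorem 4

The idea is that a target can dictate both the arm and $k$ later decisions. To keep one further objective on target, the policy must cancel a bias that reveals the arm's parameter.

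Set $\delta=\beta=1000\alpha\le0.001$ and $k=\lfloor D(\delta)/24\rfloor$. If $k<C_2\ln m$, it suffices to prove $N\ge cm/\alpha^2$. This follows from the Prior I instance of Section F.2, with $v$ the return of the special arm, since approaching $v$ forces $\omega_a>1/2$. So assume $k\ge C_2\ln m$ and use Prior II, without giving $\mathcal G$ to the learner.

**Reward vectors.** Choose a unit vector $u_0$ and $w_0\in B^*$ with $\langle w_0,u_0\rangle=1$. Split $4k$ vectors that are $\delta$-independent into pairs. From each pair, form a combination in $\ker w_0$ whose two coefficients have absolute sum one. This gives $2k$ vectors $u_{i,y}\in\ker w_0$, indexed by $i\in[k]$ and $y\in\{\pm1\}$, which are again $\delta$-independent. Consequently,

$$\Big\|tu_0+\sum_{i,y}a_{i,y}u_{i,y}\Big\|\le2\alpha\quad\Longrightarrow\quad|t|\le2\alpha,\quad\sum_{i,y}|a_{i,y}|\le\frac{4\alpha}\delta=0.004.\tag{8}$$

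**The MDP.** Assign the arms codewords $y_b\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$. Random codewords have this property with positive probability. Outcome $(i,\sigma)$ of arm $b$ leads to a zero-reward state $(i,y_{b,i},\sigma)$. There the agent chooses $z\in\{\pm1\}$ and enters an absorbing state with reward

$$\tfrac12z\,(\sigma u_{i,y_{b,i}}+u_0).$$

This uses $12k\le S/2$ further states.

**Targets.** For an arm $a$ and $\xi\in\{\pm1\}^k$, define

$$v_{a,\xi}=\frac R2\cdot\frac{1-\beta}k\sum_i\xi_iu_{i,y_{a,i}} .$$

This target is achievable in every instance: pull $a$, and choose $z$ with mean $(1-\beta)\sigma\xi_i/(1+\beta\sigma\theta_{a,i})\in[-1,1]$. A successful learner therefore provides, for every $(a,\xi)$, a policy whose return is within $\varepsilon$ of $v_{a,\xi}$.

Fix one such policy, and let $(b,i,\sigma,z)$ be the variables along its trajectory. By (8),

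$$|\mathbb Ez|\le2\alpha,\qquad\mathbb E\big[z\sigma\xi_i1\{y_{b,i}=y_{a,i}\}\big]\ge1-\beta-0.004\ge0.995 .$$

Thus the event $\Omega=\{y_{b,i}=y_{a,i},\ z=\sigma\xi_i\}$ has probability at least $0.995$.

**Decoding.** Let $Q$ be the law of the same policy when all parameters are zero. It can be computed from the policy alone. The true law has density $1+\beta\sigma\theta_{b,i}\ge1/2$ with respect to $Q$. Hence $Q(\Omega^c)\le0.01$ and

$$\mathbb Ez=\mathbb E_Qz+\beta\,\mathbb E_Q[z\sigma\theta_{b,i}].$$

The index $i$ is uniform and independent of $b$, so the distance between codewords gives $Q(b\ne a)\le0.04$. On $\Omega\cap\{b=a\}$ we have $z\sigma\theta_{b,i}=\xi_i\theta_{a,i}$. The number $t_a(\xi)=-\mathbb E_Qz/\beta$, which is determined by the learner's output, therefore satisfies

$$|t_a(\xi)-\xi\cdot\theta_a|\le2(0.01+0.04)+2\alpha/\beta\le0.11 .$$

On success, this holds for all $a$ and $\xi$ simultaneously. The set $\mathcal B_a=\{\xi:t_a(\xi)\ge0.8\}$ then contains $\theta_a$ and lies inside $\{\xi:\xi\cdot\theta_a\ge0.6\}$. By Hoeffding's inequality, its density is at most $e^{-k/10}$.

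Let $E_a$ say that $\mathcal B_a$ has density at most $e^{-k/10}$ and meets $\mathcal G$. Then $\mathsf P_a(E_a)\ge0.9$, while independence gives $\mathsf P_0(E_a)\le|\mathcal G|e^{-k/10}\le0.2$. Lemma F.1 yields $N\ge cmk/\beta^2\ge c\,SA\,D(1000\alpha)/\alpha^2$. □

## G Proof of Corollary 1

For the upper bounds, append the time $t\in\{0,\dots,H-1\}$ to the state and add a zero-reward absorbing state. Set $\gamma=1-1/H$, and multiply the reward at time $t$ by $\gamma^{-t}/4\le1$. Discounted returns are then one quarter of the original returns, and one episode simulates one trajectory. There are $O(SAH)$ pairs. The cap $S$ in $D$, $\ell_j$ and $I_0$ only has to bound the number of successors in Lemma C.1(i), so it is unchanged.

For the lower bounds, use the waiting state of Domingues et al. (2021). The agent may wait up to $\lfloor H/4\rfloor$ steps before entering the tree, and an arm is now a time, a leaf and an action. Pay rewards only in the last $\lfloor H/2\rfloor$ steps. Then $m=\Theta(SAH)$, $R\ge H/4$, and each episode pulls at most one arm. These are the only properties of the tree used in Appendix F. □
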